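# Randomization gives a polynomial speed-up for minimizing convex quadratic functions in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many gradients are needed to minimize a convex quadratic function when the smoothness constant $L$ and the strong convexity constant $\mu$ are measured in a given norm. The Shrinking Conditional Gradient method needs $O(\kappa\ln(\mu/\varepsilon))$ gradients in every norm, where $\kappa=L/\mu$. We construct an explicit norm, in dimension polynomial in $\kappa$, for which no deterministic method does better. In the same norm, a method that draws one Gaussian vector solves every such problem with $O(\sqrt\kappa\,\ln\kappa\,\ln(L/\varepsilon))$ gradients. Thus acceleration can require randomness even when the oracle is exact.

The convex case is treated separately. On an explicit polytope, the Frank–Wolfe bound $O(L/\varepsilon)$ is optimal among deterministic methods, while the randomized complexity is $\widetilde\Theta((L/\varepsilon)^{1/3})$. This cubic gap is the largest possible: in every norm, the deterministic complexity is at most of the order of the cube of the randomized one.

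**Keywords:** conditional gradient method, Shrinking Conditional Gradient, quadratic optimization, oracle complexity, randomization.

## Introduction

We consider the minimization of a convex quadratic function over the unit ball of a norm. Conditional gradient methods give bounds for this problem that depend on neither the norm nor the dimension. The Frank–Wolfe method needs $O(L/\varepsilon)$ gradients [1]. In the strongly convex case, Lan's Shrinking Conditional Gradient method needs $O(\kappa\ln(\mu/\varepsilon))$ gradients [2]. Agafonov [3] showed that the dimension must enter the linear rate of any method using only the ordinary linear minimization oracle, and therefore applied the shrinking method to a quadratic form on the cube. In the Euclidean norm, acceleration replaces $\kappa$ by $\sqrt\kappa$. It is natural to ask whether quadratic problems admit the same improvement in other norms.

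For general smooth convex functions on the cube, the Frank–Wolfe method is optimal up to a logarithm [4], but the hard functions are not quadratic. In the standard settings with an exact first-order oracle, randomization does not essentially change the complexity [5, 6]. This is also known for quadratic functions in the Euclidean norm [7, 8]. Randomization does help in other problems, such as finite sums [9] and eigenvalue estimation [10].

We show that the answer to the question above can depend on whether the method is randomized. For two explicit norms, the complexities of the full classes of quadratic functions are as follows.

| Class | Deterministic methods | Randomized methods |
|---|---|---|
| $L$-smooth, $\mu$-strongly convex (Theorem 1) | $\Theta(\kappa\ln(\mu/\varepsilon))$ | $O(\sqrt\kappa\,\ln\kappa\,\ln(L/\varepsilon))$ |
| $L$-smooth, convex (Theorems 2, 3) | $\Theta(L/\varepsilon)$ | $\widetilde\Theta((L/\varepsilon)^{1/3})$ |

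We also prove that in the convex case the gap is never more than cubic (Theorem 3). To our knowledge, these are the first polynomial separations between deterministic and randomized methods for an exact first-order oracle and a convex class defined only by a norm and the constants $L,\mu$.

Both norms are built from a tree of codewords of an error-correcting code. A resisting oracle hides a path in this tree by slightly tilting its codewords away from the queries. A fixed quadratic function cannot hide from a random query in this way: list decoding of one response finds all the codewords that matter.

There are five sections after the introduction. The first fixes the model, and the second constructs the tree. The third treats the strongly convex case and the fourth the convex case. The fifth bounds the gap for arbitrary norms.

## Conditional gradient methods and oracle complexity

Consider the problem
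$$f(x)=\tfrac12\langle Hx,x\rangle+\langle b,x\rangle+c\ \to\ \min_{x\in X},\tag{1}$$
where

- $X$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$;
- $H$ is symmetric and $\mu\|x\|^2\le\langle Hx,x\rangle\le L\|x\|^2$ for all $x$, with $\mu\ge0$;
- the norm, $L$ and $\mu$ are known, while $H,b,c$ are unknown.

We write $|x|$ for the Euclidean norm, $|x|_H=\langle Hx,x\rangle^{1/2}$, and $f^*$ for the optimal value. An oracle call at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$. After a call at zero, each product $Hx$ costs one call. All other computations, including optimization of known functions over $X$, are free.

**Definition.** $N_{\rm det}(\varepsilon)$ is the least number of calls with which a deterministic method finds $\hat x\in X$ satisfying $f(\hat x)-f^*\le\varepsilon$ for every problem (1). The number $N_{\rm rand}(\varepsilon)$ is defined in the same way for randomized methods that succeed with probability at least $2/3$ on each problem.

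The Frank–Wolfe and shrinking methods give, in every norm [1, 2],
$$N_{\rm det}(\varepsilon)\le 8L/\varepsilon\quad(\varepsilon\le L),\qquad N_{\rm det}(\varepsilon)=O\big(\kappa\ln(\mu/\varepsilon)\big)\quad(\varepsilon\le\mu/8).\tag{2}$$
Also $N_{\rm det}\le n+1$, because $n+1$ calls determine $f$.

We will use Nesterov's accelerated method [11, Theorem 2]. Let $F$ be convex, with an $L$-Lipschitz gradient in some norm on a closed convex set $Z$. Let $\psi$ be $1$-strongly convex in that norm, with $\min_Z\psi=0$. Then $N$ gradients give a point of $Z$ with error at most
$$4L\psi(\zeta^*)/N^2,\tag{3}$$
where $\zeta^*$ is any minimizer of $F$ on $Z$.

## A tree of almost orthogonal vectors

Fix a power of two $T\ge2^{13}$ and put
$$q=T^{64},\qquad n=q(q-1),\qquad\gamma=T^{-60}.$$
These exponents are not optimized.

The nodes of depth $t$, $1\le t\le T^2$, are the monic polynomials of degree $2t$ over $\mathbb F_q$. The root is the polynomial $1$, and we do not count it among the nodes. The children of $\omega(z)$ are the $q^2$ polynomials $z^2\omega(z)+\alpha z+\beta$. There are at most $2q^{2T^2}$ nodes.

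Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Index the coordinates of $\mathbb R^n$ by pairs $(z,s)\in\mathbb F_q^2$ with $s\ne0$, and define the unit vectors
$$v_\omega(z,s)=\chi(s\,\omega(z))/\sqrt n.$$
These are words of the concatenated Reed–Solomon–Hadamard code (see [12]), with the constant coordinates removed. They satisfy
$$|\langle v_\omega,v_\sigma\rangle|\le\gamma\quad(\omega\ne\sigma),\qquad \frac1{q^2}\sum_{\sigma\text{ child of }\omega}v_\sigma v_\sigma^\top=\frac In.\tag{4}$$
Indeed, the inner product equals $(k-1)/(q-1)$, where $k\le2T^2$ is the number of roots of $\omega-\sigma$. In the second formula, averaging over $\alpha,\beta$ cancels the entry $((z,s),(z',s'))$ unless $s=s'$ and $sz=s'z'$.

We need a form of the Johnson bound. If $B\succeq0$, $\eta>0$ and $2\operatorname{tr}B/\eta<T^{60}$, then
$$\#\{\omega:\langle Bv_\omega,v_\omega\rangle\ge\eta\}\le2\operatorname{tr}B/\eta.\tag{5}$$
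Otherwise take $k=\lfloor2\operatorname{tr}B/\eta\rfloor+1\le1/\gamma$ such nodes. Their Gram matrix has norm at most $2$, so $\sum v_\omega v_\omega^\top\preceq2I$. This gives $k\eta\le2\operatorname{tr}B$, a contradiction.

The next lemma is the only place where our methods use randomness.

**Lemma 1.** *Let $A$ be a fixed symmetric matrix with $\|A\|_F\le T^3$, and let $g$ be a standard Gaussian vector. Let $S$ consist of the nodes with $|\langle Ag,v_\omega\rangle|\ge T^{-26}$ and all their ancestors. With probability at least $1-1/T$,*
$$|S|\le n\qquad\text{and}\qquad |Av_\omega|\le T^{-6}\ \text{ for all }\omega\notin S.\tag{6}$$

*Proof.* By (5) with $B=A^2$, at most $2T^{18}$ nodes have $|Av_\omega|\ge T^{-6}$. The variable $\langle Ag,v_\omega\rangle$ is centered Gaussian with standard deviation $|Av_\omega|$. So each of these nodes is missed with probability at most $T^{-20}$.

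By Markov's inequality, $|Ag|^2\le2T^7$ with probability at least $1-1/(2T)$. In that case (5) with $B=(Ag)(Ag)^\top$ shows that at most $4T^{59}$ nodes pass the test, so $|S|\le4T^{61}\le n$. The total failure probability is at most $2T^{-2}+1/(2T)\le1/T$. ∎

Deterministic methods are handled by the resisting oracle of Nemirovski and Yudin [5], modified so that its directions stay close to a path of the tree.

**Lemma 2.** *Let $N<m\le T^2$. Fix a symmetric tridiagonal $m\times m$ matrix $J$ and numbers $\alpha,\beta,c$. For every deterministic method making $N$ calls, there are a path $\omega_1,\dots,\omega_m$ descending from the root and a matrix $U$ with orthonormal columns $u_1,\dots,u_m$ such that*
$$|u_t-v_{\omega_t}|\le2\sqrt{m/n}\qquad(1\le t\le m),$$
*and on the function*
$$f(x)=\tfrac12\langle JU^\top x,U^\top x\rangle+\tfrac\alpha2|x-UU^\top x|^2-\beta\langle u_1,x\rangle+c\tag{7}$$
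*the output satisfies $\langle u_t,\hat x\rangle=0$ for all $t>N$.*

*Proof.* Denote the queries by $z_1,\dots,z_N$ and the output by $z_{N+1}$. At step $t$, let $P$ be the orthogonal projector onto the span of $z_1,\dots,z_{\min(t,N+1)}$ and $u_1,\dots,u_{t-1}$. Its rank is at most $2m$. By (4), the current end of the path has a child $\omega_t$ whose vector $v$ satisfies $|Pv|^2\le2m/n$. Set $u_t=(v-Pv)/|v-Pv|$. Then
$$|u_t-v|^2=2-2\sqrt{1-|Pv|^2}\le4m/n.$$
All $u_s$ with $s\ge t$ are orthogonal to $z_t$. Since $J$ is tridiagonal, the value and gradient of (7) at $z_t$ involve only $u_1,\dots,u_t$. They can therefore be returned before the remaining columns are chosen. ∎

Split the depths into $T$ consecutive blocks of length $T$. Let $x_\omega$ be the sum of $v_\omega$ and the vectors of all ancestors of $\omega$ in the same block. By (4), $|x_\omega|^2\le2T$. For any $U$ from Lemma 2 and any node $\omega$,
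$$U^\top x_\omega=\mathbf 1_\omega+r_\omega,\qquad|r_\omega|\le T^{-2}.\tag{8}$$
Here $\mathbf 1_\omega$ is the indicator of those $t$ for which $v_{\omega_t}$ is a summand of $x_\omega$. These indices form an initial interval, possibly empty, of the block of $\omega$. The bound holds because $r_\omega$ has at most $T^2$ coordinates, each at most $T\gamma+2T\sqrt{2T/n}$ in absolute value.

Finally, for $S$ from Lemma 1, let $\bar x_\omega$ be the sum of those summands of $x_\omega$ whose nodes lie in $S$. Since $S$ is closed under taking ancestors, $\bar x_\omega$ is either zero or equals $x_\sigma$ for some $\sigma\in S$ in the same block.

## Randomization in the strongly convex case

For coefficients $\lambda=(\lambda_\omega)$, let $\lambda^j$ be the part belonging to block $j$. Put $[\lambda]^2=\sum_j\|\lambda^j\|_1^2$, so that $\|\lambda\|_1\le\sqrt T\,[\lambda]$. Define a norm by
$$\|x\|^2=\min\Big\{|h|^2+[\lambda]^2:\ x=h+\sum_\omega\lambda_\omega x_\omega\Big\}.\tag{9}$$
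Vectors $x_\omega$ from different blocks have inner product at most $T^2\gamma$ in absolute value. Hence $|\sum\lambda_\omega x_\omega|^2\le(2T+T^3\gamma)[\lambda]^2$, and
$$\|x\|^2\le|x|^2\le3T\|x\|^2.\tag{10}$$
Throughout this section $\kappa=96T$. By scaling $f$ and $\varepsilon$ we may choose $\mu$ freely.

**Deterministic methods.** Take $L=16$ and $\mu=1/(6T)$. Let $\rho\in(0,1)$ solve $(1-\rho)^2=\rho/T^2$. Writing $\rho=e^{-s}$ gives $2\sinh(s/2)=1/T$, so $\rho\ge e^{-1/T}$. Apply Lemma 2 with $m=T^2$, $\alpha=1/T$, $\beta=(1-\rho)/3$, $c=0$ and the classical chain
$$\langle Jy,y\rangle=\sum_{t<m}(y_t-y_{t+1})^2+(1-\rho)y_m^2+T^{-2}|y|^2.\tag{11}$$
We check that the resulting function belongs to the class (1).

For smoothness, let $Dy=(y_t-y_{t+1})_{t\le m}$ with $y_{m+1}=0$. The operator norm of $D$ is at most $2$, and $|D\mathbf 1_\omega|\le\sqrt2$. Each coordinate of $Dy$ involves at most two blocks, so $|D\sum\lambda_\omega\mathbf 1_\omega|\le2[\lambda]$. For the optimal representation (9) of $x$, formula (8) now gives
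$$|DU^\top x|\le2|h|+3[\lambda]\le\sqrt{13}\,\|x\|.$$
By (10), $|x|_H^2\le|DU^\top x|^2+|x|^2/T\le16\|x\|^2$.

For strong convexity, write $x=Uy+x_\perp$ with $y=U^\top x$. Summation by parts gives $\sum y_tv_{\omega_t}=\sum\lambda_tx_{\omega_t}$, where $\lambda_t=y_t$ at the last index of a block and $\lambda_t=y_t-y_{t+1}$ elsewhere. Let $y^j$ be the part of $y$ in block $j$, and let $V_j$ be the sum of $|y_t-y_{t+1}|$ inside this block. The last entry of $y^j$ is at most $V_j+|y^j|/\sqrt T$ in absolute value. So $\|\lambda^j\|_1\le2V_j+|y^j|/\sqrt T$, and by Cauchy–Schwarz
$$[\lambda]^2\le5T\sum_{t<m}(y_t-y_{t+1})^2+5|y|^2/T.$$
The remainder $h=x_\perp+\sum y_t(u_t-v_{\omega_t})$ satisfies $|h|^2\le2|x_\perp|^2+2|y|^2/T^2$. Adding the two bounds, we get $\|x\|^2\le6T|x|_H^2$, as required.

Direct substitution shows that $y^*=(\rho,\rho^2,\dots,\rho^m)$ satisfies $Jy^*=(1-\rho)e_1$. Thus $\langle Jy^*,y^*\rangle=\rho(1-\rho)$ for a chain of any length. The unconstrained minimizer is $x^*=Uy^*/3$. It lies in $X$, because $\|x^*\|^2\le6T\rho(1-\rho)/9<1$.

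Evaluate (11) at $U^\top(x^*-\hat x)$ and keep only the terms whose indices all exceed $N$. They form a chain of length $m-N$, so
$$f(\hat x)-f^*\ge\frac{\rho^{2N}\rho(1-\rho)}{18}=\frac\mu3\rho^{2N+3/2}\ge\frac\mu4e^{-2N/T}\qquad(N<T^2).$$
Consequently, for $\varepsilon\ge\mu e^{-T}$,
$$N_{\rm det}(\varepsilon)\ge\frac T2\ln\frac\mu{4\varepsilon}=\frac\kappa{192}\ln\frac\mu{4\varepsilon}.\tag{12}$$

**Randomized methods.** Now take $\mu=1$, $L=\kappa$, and let $f$ be an arbitrary function of the class. By (10), the spectrum of $H$ lies in $(0,\kappa]$. We will decode the directions in which $H$ is small.

First we show that there are few such directions. Let $E$ be the span of the eigenvectors with eigenvalues at most $1/4$. Every $u\in E$ has $\|u\|\le|u|/2$. Taking the inner product of $u$ with its optimal representation (9) gives
$$|u|^2\le\tfrac12|u|^2+\tfrac12T^{3/2}|u|\max_\omega|\langle u,v_\omega\rangle|.$$
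Hence $|u|^2\le T^3\max_\omega\langle u,v_\omega\rangle^2$ on $E$. Let $u$ be standard Gaussian in $E$. Then $\mathbb E\exp(\langle u,v_\omega\rangle^2/4)\le\sqrt2$ for each node, and Jensen's inequality yields
$$\dim E\le4T^3\ln\big(2\sqrt2\,q^{2T^2}\big)\le513\,T^5\ln T\le T^6-1.$$

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt\kappa\ln(2n)\rceil$, and put
$$p(s)=\mathcal T_k\Big(\frac{\kappa+1/4-2s}{\kappa-1/4}\Big)\Big/\mathcal T_k\Big(\frac{\kappa+1/4}{\kappa-1/4}\Big),\qquad A=p(H).$$
Then $p(0)=1$, $|p|\le1$ on $[0,\kappa]$, and $|p|\le2e^{-k/\sqrt\kappa}\le1/n$ on $[1/4,\kappa]$. Therefore $\|A\|_F^2\le\dim E+1\le T^6$, and Lemma 1 applies. Assume from now on that (6) holds.

Markov's inequality for polynomials gives $|p'|\le2k^2/\kappa$ on $[0,\kappa]$. Together with $|1-p|\le2$, this implies $(1-p(s))^2\le\Lambda^2s$, where $\Lambda=2k/\sqrt\kappa=O(\ln T)$. Thus
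$$|(I-A)x|\le\Lambda|x|_H.\tag{13}$$

Next we show that the nodes outside $S$ can be discarded. Let $|x|_H\le1$. Then $x=h+\sum\lambda_\omega x_\omega$ with $|h|^2+[\lambda]^2\le1$. Put
$$\bar x=\sum\lambda_\omega\bar x_\omega,\qquad w=x-h-\bar x.$$
The vector $\bar x$ is a combination of codewords from $S$, and $w$ is a combination of codewords outside $S$. In each, the absolute values of the coefficients sum to at most $T^{3/2}$. So $|\langle w,\bar x\rangle|\le T^3\gamma$ by (4), and $|Aw|\le T^{-9/2}$ by (6). Using (10) and (13), we obtain
$$|w|^2=\langle Aw,x\rangle+\langle w,(I-A)x\rangle-\langle w,h\rangle-\langle w,\bar x\rangle\le1+(\Lambda+1)|w|.$$
Hence $|w|\le\Lambda+2$. Every $x$ with $|x|_H\le1$ therefore has a representation
$$x=h'+\sum_{\sigma\in S}\lambda'_\sigma x_\sigma,\qquad|h'|\le\Lambda+3,\quad[\lambda']\le1.\tag{14}$$

This lets us work in the variables $\zeta=(h,\lambda)\in\mathbb R^n\times\mathbb R^S$, with norm $(|h|^2+[\lambda]^2)^{1/2}$. Put
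$$B\zeta=h+\sum_{\sigma\in S}\lambda_\sigma x_\sigma,\qquad \psi(\zeta)=\frac12|h|^2+\frac{e^2\ln n}2\sum_j\|\lambda^j\|_r^2,\qquad r=1+\frac1{\ln n}.$$
The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\|\cdot\|_r$, and $\|\cdot\|_1\le e\|\cdot\|_r$ in dimension at most $n$. So $\psi$ is $1$-strongly convex. By (14) and homogeneity, every $x$ equals $B\zeta$ for some $\zeta$ with
$$\psi(\zeta)\le\Gamma|x|_H^2,\qquad\Gamma=\tfrac12(\Lambda+3)^2+4\ln n=O(\ln^2T).\tag{15}$$

> **Algorithm 1. Decoding and restarts**
>
> 1. Draw $g$ and compute $p(H)g$ with $k$ products. Form $S$ as in Lemma 1. If $|S|>n$, return $0$.
> 2. Take $x_0\in\operatorname{Argmin}_{x\in X}\langle b,x\rangle$.
> 3. Repeat $\lceil\log_2(L/\varepsilon)\rceil$ times: run $N=\lceil4\sqrt{\kappa\Gamma}\rceil$ steps of the accelerated method for $f(x_0+B\zeta)$ on $\{\zeta:x_0+B\zeta\in X\}$ with prox-function $\psi$. Replace $x_0$ by $x_0+B\hat\zeta$, where $\hat\zeta$ is the result.
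> 4. Return $x_0$.

The initial error is at most $L/2$. The function in step 3 is $\kappa$-smooth, because $\|B\zeta\|^2\le|h|^2+[\lambda]^2$. Optimality of $x^*$ on $X$ gives $|x^*-x_0|_H^2\le2(f(x_0)-f^*)$. By (3) and (15), each restart multiplies the error by at most $8\kappa\Gamma/N^2\le1/2$. Together with (2) and (12), this proves the following theorem.

**Theorem 1.** *Let $T\ge2^{13}$ be a power of two. For the norm (9), in dimension $n<T^{128}$, with $\kappa=96T$ and $e^{-T}\le\varepsilon/\mu\le1/8$,*
$$N_{\rm det}(\varepsilon)=\Theta\Big(\kappa\ln\frac\mu\varepsilon\Big),\qquad N_{\rm rand}(\varepsilon)=O\Big(\sqrt\kappa\,\ln\kappa\,\ln\frac L\varepsilon\Big).$$
*The randomized method uses one Gaussian vector and succeeds with probability at least $1-1/T$.*

## Quadratic optimization on a polytope

Let now $\mu=0$. We keep only the first block of the tree and take the norm whose unit ball is
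$$X=\operatorname{Conv}\big(\{\pm x_\omega:\operatorname{depth}\omega\le T\}\cup\{\pm Re_i:i\le n\}\big),\qquad R=\frac{\sqrt n}{3T}.\tag{16}$$

**Deterministic methods.** Let $m=N+1\le T$. Apply Lemma 2 to
$$f(x)=\tfrac12(1-y_1)^2+\tfrac12\sum_{t<m}(y_t-y_{t+1})^2,\qquad y=U^\top x.$$
Here $0\preceq J\preceq4I$ and $\langle J\mathbf 1_\omega,\mathbf 1_\omega\rangle\le2$. By (8), $|x_\omega|_H\le\sqrt2+2T^{-2}\le2$. Also
$$|U^\top e_i|\le\sqrt m\,\big(n^{-1/2}+2\sqrt{m/n}\big)\le1/R,$$
so $|Re_i|_H\le2$. Thus $f$ belongs to the class with $L=4$.

At the output $y_m=0$, so $f(\hat x)\ge1/(2m)$ by Cauchy–Schwarz. On the other hand, $f^*\le f(x_{\omega_m})\le2T^{-4}$ by (8). The error is at least $1/(3m)=L/(12m)$. After scaling,
$$N_{\rm det}(\varepsilon)\ge\frac L{12\varepsilon}-1\qquad(L/\varepsilon\le T).\tag{17}$$

**An auxiliary problem on the simplex.** Decoding will reduce (1) to a problem on a simplex of polynomial dimension. Rates of order $N^{-3}$ on the $\ell_1$-ball are known under Euclidean smoothness [13–15]. We need such a rate when only the diagonal of the Hessian is bounded.

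The proof below combines the accelerated level method [16] with a low-rank model learned from the products. Model learning of this kind is used for quadratic functions in [13, 14] and for matrix games in [17]. Our potential is in the spirit of the pathwise proofs of Doob's inequalities [18].

**Lemma 3.** *Let $\Sigma$ be the unit simplex in $\mathbb R^\nu$ and $M=1+\ln\nu$. Let $Q\succeq0$ have all $Q_{ii}\le1$, and let $\varphi$ be a known continuous convex function on $\Sigma$. For $0<\varepsilon\le1$, a deterministic method minimizes $F(z)=\frac12\langle Qz,z\rangle+\varphi(z)$ on $\Sigma$ to accuracy $\varepsilon$ with $O((M^2/\varepsilon)^{1/3})$ products by $Q$.*

*Proof.* Write $Q=C^\top C$, so that the columns $C_i$ have length at most one. Let $Z$ be the matrix of the vectors multiplied so far, and let $\Pi$ be the orthogonal projector onto the range of $CZ$. The matrix $C^\top\Pi C=QZ(Z^\top QZ)^+Z^\top Q$ is known. Hence so is the model $\frac12|\Pi Cz|^2+\varphi(z)$. It is at most $F$, equals $F$ on the range of $Z$, and can only increase when products are added.

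For $s>0$ define
$$h_s(z)=\begin{cases}z\ln s+z^2/(2s),&0\le z\le s,\\ z\ln z+s/2,&z\ge s.\end{cases}$$
This function is convex, with $h_s''(z)=1/\max(s,z)$. For $s'=\max(s,z)$,
$$h'_{s'}(z)=h'_s(z),\qquad h_{s'}(z)=h_s(z)+(s'-s)/2.\tag{18}$$
For vectors put $\Phi_s(z)=\sum_ih_{s_i}(z_i)$.

> **Algorithm 2. One phase on the simplex**
>
> 1. **Given:** $x\in\Sigma$ with $F(x)-F^*\le\Delta\le1/2$.
> 2. Set $z_0=s_0=(1/\nu,\dots,1/\nu)$ and compute $Qx$ and $Qz_0$. Put $l=F(x)-\Delta/2$ and $N=\lceil4(M^2/\Delta)^{1/3}\rceil$.
> 3. For $t=1,\dots,N$: let $F_{t-1}$ be the current model and $K_t=\{z\in\Sigma:F_{t-1}(z)\le l\}$. If $K_t$ is empty, return $x$. Otherwise set $z_t=\operatorname{argmin}_{K_t}\Phi_{s_{t-1}}$ and $s_t=\max(s_{t-1},z_t)$ coordinatewise, and compute $Qz_t$.
> 4. Return a minimizer of $F$ on $\operatorname{Conv}\{x,z_1,\dots,z_N\}$, where $F$ is known exactly.

If some $K_t$ is empty, then $F^*>l$ and the error of $x$ is below $\Delta/2$. Suppose this does not happen.

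The sets $K_0=\Sigma,K_1,\dots,K_N$ are nested. The point $z_t$ minimizes $\Phi_{s_t}$ on $K_t$, by symmetry for $t=0$ and by (18) for $t\ge1$. With $d_t=z_t-z_{t-1}$, it follows that
$$\Phi_{s_t}(z_t)-\Phi_{s_{t-1}}(z_{t-1})\ge\sum_i\Big(\frac{d_{t,i}^2}{2s_{N,i}}+\frac{s_{t,i}-s_{t-1,i}}2\Big).$$
We have $\Phi_{s_0}(z_0)=1/2-\ln\nu$. Also $\Phi_{s_N}(z_N)\le1/2$, because $z_{N,i}\le s_{N,i}\le1$. Summing over $t$ and putting $\sigma_i=(\sum_td_{t,i}^2)^{1/2}$, we get
$$\sum_i\sigma_i\le\sum_i\Big(\frac{\sigma_i^2}{2s_{N,i}}+\frac{s_{N,i}}2\Big)\le\ln\nu+\frac12\le M.$$

Write $(I-\Pi_{t-1})Cz_t=a_tw_t$, where $a_t\ge0$ is the length of the left side and $w_t=0$ if $a_t=0$. The nonzero $w_t$ are orthonormal, and $w_t\perp Cz_{t-1}$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_ta_t=\sum_i\sum_td_{t,i}\langle w_t,C_i\rangle\le\sum_i\sigma_i\le M.$$
So at least $N/2$ indices have $a_t\le2M/N$.

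Put $\theta=4/N\le1$ and $x_0=x$. At these indices set $x_t=(1-\theta)x_{t-1}+\theta z_t$, and at the others set $x_t=x_{t-1}$. The point $x_{t-1}$ lies in the span of the earlier queries. Hence at the chosen indices $F(x_t)=F_{t-1}(x_t)+\theta^2a_t^2/2$, and convexity of the model gives
$$F(x_t)-l\le(1-\theta)(F(x_{t-1})-l)+2\theta^2M^2/N^2.$$
Therefore $F(x_N)-l\le e^{-2}\Delta/2+8M^2/N^3\le\Delta/4$.

In both cases the phase returns a point with error at most $3\Delta/4$. Start from a minimizer of $\varphi$, whose error is at most $1/2$, and repeat until $\Delta\le\varepsilon$. The costs of the phases grow geometrically and sum to the stated bound. ∎

**Randomized methods.** Let $L=1$, $1/T\le\varepsilon\le1$, and let $f$ be any function of the class for (16). Since $Re_i\in X$, we have $H_{ii}\le R^{-2}$, so
$$\|H\|_F\le\operatorname{tr}H\le9T^2\le T^3.$$
Lemma 1 therefore applies with $A=H$, at the cost of one random query. Return $0$ if $|S|>n$, and assume that (6) holds. Then $|v_\omega|_H\le|Hv_\omega|^{1/2}\le T^{-3}$ outside $S$, so $|x_\omega-\bar x_\omega|_H\le T^{-2}$.

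Replace each generating point $\pm x_\omega$ in (16) by $\pm\bar x_\omega$, and leave the points $\pm Re_i$ unchanged. This gives $\nu\le4n+1$ distinct points of $X$, which we take as the columns of a matrix $W$. A probability vector $\pi$ on the original generating points has a mean $x(\pi)\in X$ and induces a vector $z(\pi)\in\Sigma$. Both $x(\pi)$ and $Wz(\pi)$ have $H$-seminorm at most one, and $|x(\pi)-Wz(\pi)|_H\le T^{-2}$. Hence
$$\Big|\tfrac12|x(\pi)|_H^2-\tfrac12|Wz(\pi)|_H^2\Big|\le T^{-2}.\tag{19}$$

Put
$$Q=W^\top HW,\qquad\varphi(z)=c+\min\{\langle b,x(\pi)\rangle:z(\pi)=z\}.$$
Then $Q_{ii}\le1$, and a product by $Q$ costs one call. The function $\varphi$ is known, convex and piecewise linear on $\Sigma$. Use Lemma 3 with accuracy $\varepsilon/2$ to obtain $\hat z$, and return $x(\pi)$ for a $\pi$ attaining $\varphi(\hat z)$. By (19), the error is at most $\varepsilon/2+2T^{-2}\le\varepsilon$. Combining this with (2) and (17), we arrive at the second separation.

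**Theorem 2.** *Let $T\ge2^{13}$ be a power of two. On the polytope (16), in dimension $n<T^{128}$, with $\mu=0$ and $24\le L/\varepsilon\le T$,*
$$N_{\rm det}(\varepsilon)=\Theta\Big(\frac L\varepsilon\Big),\qquad N_{\rm rand}(\varepsilon)=O\Big(\Big(\frac{L\ln^2T}\varepsilon\Big)^{1/3}\Big).$$
*The randomized method is deterministic after one random query and succeeds with probability at least $1-1/T$.*

## The largest possible gap

It remains to show that no norm gives a larger gap in the convex case. We need a Euclidean lower bound for randomized methods in dimension proportional to the number of calls. It follows from the Wishart conditioning argument of [7]. We give the version needed here in full.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property for all $d\ge1000$. Consider the quadratic functions $f_0$ on $\mathbb R^d$ with $0\preceq\nabla^2f_0\preceq I$ whose global minimum is zero and is attained in the Euclidean unit ball. A randomized method that, for each of them, finds $\hat x\in\mathbb R^d$ with $f_0(\hat x)\le c_0/d^2$ with probability at least $2/3$ needs more than $d/100$ calls.*

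*Proof.* Let $G$ be a $k\times(d+1)$ standard Gaussian matrix, where $k\in\{d,d+1\}$. Put
$$F(z)=\tfrac12|G(1,z)|^2,\qquad f_0(x)=\frac{F(40\sqrt d\,x)}{(120d)^2},\qquad c_0=\frac{0.005}{120^2}.$$
Suppose the method makes $N\le d/100$ calls, and fix its random seed. Its oracle answers and the value at its output are determined by $N+1$ adaptive products with $G^\top G$. We may assume that the multiplied vectors $a_1,a_2,\dots$ are orthonormal.

Before product $t$, we can write $G^\top G=\sum_{j<t}\ell_j\ell_j^\top+G_t^\top G_t$. Here, conditionally on $\ell_1,\dots,\ell_{t-1}$, the matrix $G_t$ has $k-t+1$ independent standard Gaussian rows in $\{a_1,\dots,a_{t-1}\}^\perp$. For the induction step, rotate the rows so that $G_ta_t$ points along the first coordinate axis. The first row becomes $\ell_t=\tau_ta_t+g_t$, where $\tau_t^2\sim\chi^2_{k-t+1}$ and $g_t$ is an independent standard Gaussian vector in $\{a_1,\dots,a_t\}^\perp$. The other rows form an independent matrix $G_{t+1}$. Product $t$ is determined by $\ell_1,\dots,\ell_t$.

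Thus the two values of $k$ differ only in the laws of the $\tau_t$. With $\Psi$ the digamma function, the symmetrized Kullback–Leibler divergence between $\chi^2_j$ and $\chi^2_{j+1}$ is
$$\tfrac12\big(\Psi(\tfrac{j+1}2)-\Psi(\tfrac j2)\big)\le\tfrac12\big(\Psi(\tfrac j2+1)-\Psi(\tfrac j2)\big)=\tfrac1j.$$
By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $\sqrt{(N+1)/(2(d-N))}<0.08$.

For $k=d+1$, the variable $2\min F$ has law $\chi_1^2$. So the event $F\le0.005$ at the output has probability at most $0.08$. For $k=d$ its probability is therefore at most $0.16$, also after averaging over the seed.

For $k=d$, the kernel of $G$ is a uniformly random line. The zero of $F$ is therefore distributed as $w/w_0$, where $w\in\mathbb R^d$ and $w_0\in\mathbb R$ are independent standard Gaussians. Its length is at most $40\sqrt d$ unless $|w_0|<0.1$ or $|w|^2>16d$. These events have total probability at most $0.08+1/16$. The matrix of the last $d$ columns of $G$ has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$. So $f_0$ belongs to the class with probability at least $0.84$, and the method would succeed with probability at least $0.56$. This is a contradiction. ∎

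Take any norm on $\mathbb R^n$, where now $n$ is arbitrary, and let $d=\min\{n,\lfloor(c_0L/\varepsilon)^{1/3}\rfloor\}$. Suppose $d\ge1000$. Apply John's theorem to a $d$-dimensional projection of $X$. It gives a linear map $P:\mathbb R^n\to\mathbb R^d$ such that $PX$ contains the Euclidean unit ball and is contained in the ball of radius $\sqrt d$.

For $f_0$ as in Lemma 4, the function $f(x)=(L/d)f_0(Px)$ belongs to the class (1) and has $f^*=0$. An $\varepsilon$-solution satisfies $f_0(P\hat x)\le c_0/d^2$. Hence $N_{\rm rand}(\varepsilon)>d/100$. If $d<1000$, then $\min\{n,(L/\varepsilon)^{1/3}\}$ is bounded by an absolute constant. Comparing with $N_{\rm det}\le\min\{n+1,8L/\varepsilon\}$ proves the last theorem.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for every norm on $\mathbb R^n$, $\mu=0$ and $0<\varepsilon\le L$,*
$$N_{\rm rand}(\varepsilon)+1\ge c_1\min\{n,(L/\varepsilon)^{1/3}\},\qquad N_{\rm det}(\varepsilon)\le c_2\big(N_{\rm rand}(\varepsilon)+1\big)^3.$$
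*By Theorem 2 with $L/\varepsilon=T$, the exponent $3$ cannot be lowered.*

Lemma 4 also shows that the factor $\sqrt\kappa$ in Theorem 1 is necessary. Take $L=16$, $\mu=1/(6T)$, and let $P$ select the first $d=\lfloor\sqrt{c_0/\mu}\rfloor$ coordinates. The entries of $x_\omega$ are at most $T/\sqrt n$ in absolute value, so $|Px|\le2\|x\|$ in the norm (9). By (10), the function $f_0(Px)+\frac\mu2|x|^2$ belongs to the class, and its optimal value is at most $\mu/2$. Accuracy $\mu/8$ forces $f_0(P\hat x)\le c_0/d^2$, which takes $\Omega(\sqrt\kappa)$ calls as $T\to\infty$.

The norms (9) and (16) are designed for the separation, and their dimension is a large power of $T$. We have counted only oracle calls and make no claim about arithmetic cost. It is not yet clear how small the dimension can be, or what the largest gap is in the strongly convex case. Our methods also rely on the Hessian being the same at every point. We do not know whether a polynomial gap can occur for the class of all smooth convex functions in some norm.
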